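# Weight Decay Alone Produces the Integral-Equation Limit of Densely Connected ReLU Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Densely connected networks (DenseNets) with $L$ layers have been modeled by Volterra integral equations. The known convergence theorem multiplies the connections by a step size $1/L$ and penalizes the variation of the weights across layers. We ask what happens with no step size and only ordinary weight decay. For ReLU DenseNets, we show that the integral-equation scaling appears by itself. On any fixed training set, every global minimizer has hidden connections of size $O(1/L)$. Unless a linear predictor is optimal, every layer of a sufficiently deep minimizer is active, and a positive fraction of all connections have size comparable to $1/L$. For arbitrary compactly supported data, each minimizer is an exact quadrature of one fixed continuous kernel, and these quadratures converge along subsequences to minimizers of a learning problem for a Volterra equation. The quadratic penalty is critical: an $\ell^p$ penalty selects boundedly many layers when $p<2$ and vanishes in the limit when $p>2$.

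## 1 Introduction

Skip connections make very deep networks trainable, and continuous-time models are a standard tool for studying them. Residual networks (ResNets) can be read as discretized ordinary differential equations [3, 4], and Thorpe and van Gennip [5] proved convergence of the associated learning problems. In a DenseNet [2], each layer reads all earlier layers, so a continuous model needs memory. Kuehn and Kuntz [10] used delay equations for this purpose. Huang, Su, Tai and Wu [1] obtained a nonlinear Volterra equation and proved convergence of optimal values and subsequence convergence of minimizers.

The theorem in [1] concerns a learning problem designed to have such a limit. The connections carry a factor $1/L$, and the usual $\ell^2$ or $\ell^1$ penalty is replaced by discrete $H^1$ and $W^{1,3}$ norms in the layer index. For ResNets, experiments indicate that trained weights need not follow the scaling assumed in the continuous model [6]. The positive results for gradient training [7, 8, 9] build a depth-dependent scaling into the architecture or the initialization.

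The literature on weight decay does not settle the matter. Jacot and Kaiser [13] start from a continuous-depth model. Boix-Adsera [14] computed the minimal weight norm of *linear* ResNets, where two-layer blocks need no depth-dependent factor. For layered ReLU networks, weight decay promotes sparsity: on $M$ data points, the optimum is attained with at most $M(M+1)$ neurons per layer [12]. A DenseNet can leave any layer unused at no cost, so one might expect its optimum to use boundedly many layers.

In this work we show that the opposite happens. *A ReLU layer can be replaced by two connected copies at a saving quadratic in its squared norm, while some layer of an optimal network can always be removed at a cost $O(M/L^2)$. Comparing the two operations forces the weights to spread over the whole depth.* Our contributions are as follows.

1. We prove that global minimizers with plain weight decay obey the $1/L$ scaling, with matching lower bounds. A weaker upper bound, of order $L^{-1/2}$, holds uniformly in the sample size and the dimension (Theorem 1).
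2. We identify the deep-layer limit, with no smoothness penalty and no relation between depth and sample size. The limiting kernel is continuous and equals one on the diagonal (Theorem 2).
3. We show that among $\ell^p$ penalties, only $p=2$ behaves in this way (Theorem 3).

Several ingredients are known. Rescaling and duplicating neurons are standard devices [11]. First-order conditions that express weights through features appear in [12, 13]. Our layer removal combines the weight refitting of Optimal Brain Surgeon [15] with leverage scores, which were used for pruning in [16]. To our knowledge, the connected splitting and its combination with second-order layer removal are new.

Section 2 introduces the learning problem. Section 3 presents the continuous model and the main results, which are proved in Section 4. Section 5 solves two examples exactly, and Section 6 concludes.

## 2 DenseNets with plain weight decay

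We write $|\cdot|$ for the Euclidean norm of vectors and the Frobenius norm of matrices. The activation $\phi(z)=\max\{z,0\}$ acts componentwise. Inputs $u$ lie in the closed unit ball $B\subset\mathbb R^q$. Biases can be included by keeping one coordinate of the data constant.

A DenseNet with $L$ layers of width $n$ is given by
$$
x^l(u)=\phi\Big(U^lu+\sum_{k<l}W^{l,k}x^k(u)\Big)\in\mathbb R^n,\qquad
f_\Theta(u)=Q^0u+\sum_{l=1}^LQ^lx^l(u)\in\mathbb R^m. \tag{1}
$$
This is the local case of the framework of [1], with identity feature transformations and identity matrices after the activation, followed by the usual linear readout. No step size is extracted from $W^{l,k}$.

Let $G$ be a compact metric space of labels and $\rho$ a Borel probability measure on $B\times G$. Let $M\in\mathbb N\cup\{\infty\}$ be the number of points in the support of $\rho$. For a fixed $\lambda>0$, consider
$$
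(\mathcal P_L):\qquad J_L=\min_\Theta\Big\{\mathfrak L(\Theta)=\int\ell(f_\Theta(u),g)\,d\rho(u,g)+\lambda|\Theta|^2\Big\},
$$
where $|\Theta|^2$ is the sum of the squares of all weights. We assume throughout:

**(A)** The loss $\ell:\mathbb R^m\times G\to[0,\infty)$ is continuous, and is Lipschitz on bounded sets in its first argument, uniformly in the second.

The square, hinge and softmax cross-entropy losses satisfy (A). Minimizers exist by continuity and coercivity. Put
$$
R=\lambda^{-1}\max_{g\in G}\ell(0,g),\qquad K=\exp(R/2),
$$
and let $\Lambda>0$ be a Lipschitz constant of $\ell$ on $\{|y|\le K^2\}$. Comparison with the zero network shows that every minimizer satisfies $|\Theta|^2\le R$. The letter $C$ denotes constants that depend only on $R$ and $\Lambda/\lambda$.

A network can be padded with zero layers, so $J_L$ is nonincreasing and has a limit $J_\infty$. The value $J_0$ is that of the best regularized linear predictor.

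We also need notation for individual neurons. Let $h^l=(u,x^1,\dots,x^{l-1})$ and $Q=(Q^0,\dots,Q^L)$, so that $f_\Theta=Qh^{L+1}$. A hidden neuron $i$ in layer $l(i)$ has incoming weight vector $w_i$, pre-activation $z_i=w_i\cdot h^{l(i)}$ and state $x_i=\phi(z_i)$. Its input weights are $U_i$, its weight from neuron $j$ is $w_{ij}$, and its readout column is $Q_i$. We set
$$
e_i=|w_i|^2,\qquad o_i=|Q_i|^2+\sum_jw_{ji}^2,\qquad E_l=\sum_{l(i)=l}e_i,\qquad E=\sum_{l=1}^LE_l.
$$
We call $e_i$ and $E_l$ the *energies* of the neuron and of the layer.

## 3 Deep-layer limit: mathematical modeling and main results

### 3.1 The continuous-time model

Without a smoothness penalty, neighboring layers may compute unrelated features. We therefore allow the continuous model an arbitrary set of channels.

**Definition 1.** A *continuous DenseNet* $\boldsymbol\Theta$ consists of

- a compact metric space $\Xi$ of channels;
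- a finite Borel measure $\mu$ on $\Omega=[0,1]\times\Xi$ whose time marginal is absolutely continuous;
- parameters $\mathbf U\in L^2(\mu;\mathbb R^q)$, $\mathbf W\in L^2(\mu\otimes\mu)$, $\mathbf Q\in L^2(\mu;\mathbb R^m)$ and $Q^0\in\mathbb R^{m\times q}$.

Writing $\omega=(t,\xi)$ and $\omega'=(s,\xi')$, its state and output are defined by
$$
\mathbf x(\omega;u)=\phi\Big(\mathbf U(\omega)\cdot u+\int_{s<t}\mathbf W(\omega,\omega')\,\mathbf x(\omega';u)\,d\mu(\omega')\Big),\qquad
f_{\boldsymbol\Theta}(u)=Q^0u+\int\mathbf Q\,\mathbf x\,d\mu. \tag{2}
$$

Lemma 8 below shows that (2) is well posed. The learning problem is
$$
(\mathcal P):\qquad\inf_{\boldsymbol\Theta}\Big\{\mathfrak L(\boldsymbol\Theta)=\int\ell(f_{\boldsymbol\Theta}(u),g)\,d\rho+\lambda\mathcal R(\boldsymbol\Theta)\Big\},
$$
where
$$
\mathcal R(\boldsymbol\Theta)=|Q^0|^2+\int\big(|\mathbf U|^2+|\mathbf Q|^2\big)\,d\mu+\iint_{s<t}\mathbf W^2\,d\mu\,d\mu.
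$$

If $\Xi=\{1,\dots,n\}$ and $\mu$ is Lebesgue measure times counting measure, then (2) is the corresponding case of the integral equation in [1]. The step functions with values $\sqrt L\,U^l$, $L\,W^{l,k}$ and $\sqrt L\,Q^l$ reproduce both the output and the penalty of (1). The penalty bounds these functions only in $L^2$, which allows all the weight to concentrate in a few layers. Our first result excludes such concentration for minimizers.

### 3.2 Main results

**Theorem 1 (Scaling of minimizers).** Let $\Theta$ be any minimizer of $(\mathcal P_L)$.

(i) For all layers $l$ and all $k<l$,
$$
E_l\le C\,\frac{\sqrt{n\min\{M,L\}}}{L},\qquad |W^{l,k}|\le C\sqrt{E_lE_k},\qquad |U^l|^2,\ |Q^l|^2\le E_l. \tag{3}
$$

(ii) If $J_\infty=J_0$, then all $E_l$ vanish. If $J_\infty<J_0$, there are $c>0$ and $L_0$, independent of $L$ and $\Theta$, such that for $L\ge L_0$,
$$
E_l>0\ \text{ for every }l,\qquad \sum_{k<l}|W^{l,k}|^2\ge c.
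$$

(iii) Suppose that $J_\infty<J_0$ and $M<\infty$. After decreasing $c$, for $L\ge L_0$ at least $cL^2$ blocks satisfy $|W^{l,k}|\ge c/L$, and
$$
\frac1L\sum_{l=1}^L\frac1{LE_l}\le\frac1c. \tag{4}
$$
If the $M$ training inputs are linearly independent, then $E_l\ge c/L$ for every $l$.

On a fixed training set, the rescaled weights $LW^{l,k}$ are thus uniformly bounded, and they do not tend to zero unless a linear predictor is optimal.

To describe the limit, we give layer $l$ the time
$$
t_l=\frac{l/L+E_1+\dots+E_l}{1+E}. \tag{5}
$$

**Theorem 2 (Convergence to the continuous learning problem).** There are a compact metric space $\Xi$ and continuous functions $\mathbf U:\Xi\to\mathbb R^q$ and $\mathbf W:\Xi^2\to\mathbb R$, depending only on $q$, $R$ and $\Lambda/\lambda$, with
$$
\mathbf W(\xi,\xi)=1\quad\text{for all }\xi\in\Xi,
$$
such that the following holds. Let $\rho_L\to\rho$ weakly, and let $\Theta_L$ minimize $(\mathcal P_L)$ for the data $\rho_L$.

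(i) There are points $\xi_i\in\Xi$, one for each neuron of $\Theta_L$ with $e_i>0$, and a continuous $\mathbf Q_L:\Xi\to\mathbb R^m$ such that
$$
U_i=\sqrt{e_i}\,\mathbf U(\xi_i),\qquad w_{ij}=\sqrt{e_ie_j}\,\mathbf W(\xi_i,\xi_j)\ \ \text{for }l(j)<l(i),\qquad Q_i=\sqrt{e_i}\,\mathbf Q_L(\xi_i).
$$
All weights attached to the other neurons vanish.

(ii) Let $\mu_L=\sum_ie_i\delta_{(t_{l(i)},\xi_i)}$. Every subsequence has a further subsequence along which $\mu_L\to\mu$ weakly, $\mathbf Q_L\to\mathbf Q$ uniformly and $Q^0_L\to Q^0$. Every such limit, together with $\mathbf U$ and $\mathbf W$, is a continuous DenseNet $\boldsymbol\Theta$ that minimizes $(\mathcal P)$. Along this subsequence, $f_{\Theta_L}\to f_{\boldsymbol\Theta}$ uniformly on $B$ and $|\Theta_L|^2\to\mathcal R(\boldsymbol\Theta)$. The optimal values converge to $\min(\mathcal P)$ along the whole sequence.

(iii) If $\rho_L=\rho$ has finite support, then (ii) also holds with $t_l=l/L$. The time marginal of $\mu$ then has a bounded density, which is positive almost everywhere when $J_\infty<J_0$.

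By (i), the optimal network is exactly equation (2) with $\mu$ replaced by the quadrature rule $\mu_L$. The energies play the role of learned step sizes.

**Remark 1.** The value $\min(\mathcal P)$ does not depend on $n$. By the step-function embedding above, it also equals the infimum for the $n$-channel equation. If $\mu\ne0$, the limit has infinite depth. Indeed, $\mathbf W\ge1/2$ near the diagonal of $\Xi^2$, and the time marginal has no atoms. Hence time-ordered chains of any length, with all connections at least $1/2$, have positive measure.

**Theorem 3 (The quadratic penalty is critical).** In $(\mathcal P_L)$, replace $|\Theta|^2$ by the sum of the $p$-th powers of the absolute values of the weights.

(i) If $0<p<2$, the number of layers with a nonzero incoming or outgoing weight in any minimizer is bounded by a constant depending only on $p$, $\ell$ and $\lambda$. The same holds for $p=2$ if each activation is followed by a trainable, penalized matrix $V^l$.

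(ii) If $p>2$, the optimal values converge to the infimum of the unpenalized loss over networks of all depths.

Theorem 3 is elementary and is included for comparison. Its second part follows the duplication argument of [11].

## 4 Proof details

We begin with a stability estimate that does not depend on the size of the network.

**Lemma 4 (Stability).** Let $|\Theta|^2\le r$ and $K_r=\exp(r/2)$.

(a) The maps $h^l$ are $K_r$-Lipschitz, $f_\Theta$ is $\exp((r-1)/2)$-Lipschitz, and all vanish at $0$.

(b) Given any vector $\tilde h=(u,\tilde x^1,\dots,\tilde x^L)$, define its *residuals* by $\delta_i=\tilde x_i-\phi(w_i\cdot\tilde h^{l(i)})$. Then
$$
|Q\tilde h-f_\Theta(u)|\le K_r\sum_i\sqrt{o_i}\,|\delta_i|.
$$

*Proof.* For two inputs, the Cauchy–Schwarz inequality gives $|\Delta h^{l+1}|^2\le(1+E_l)|\Delta h^l|^2$. Hence
$$
|\Delta f_\Theta|^2\le|Q|^2\prod_l(1+E_l)\,|\Delta u|^2. \tag{6}
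$$
Part (a) follows from $1+a\le\exp a$ and $a\le\exp(a-1)$.

For (b), note that $\tilde h$ is generated by the recursion (1) with the offset $\delta_i$ added to each state $x_i$. Switch the offsets on one at a time, and consider the step for neuron $i$. If $o_i=0$, the output does not change.

Otherwise, multiply the $i$-th state by $\sqrt{o_i}$ and divide its outgoing weights by $\sqrt{o_i}$. This leaves the later computation unchanged, and the squared weights now sum to at most $r+1$. The offset changes the rescaled $h^{l(i)+1}$ by a vector of norm $\sqrt{o_i}|\delta_i|$. The argument for (6) is unaffected by the other offsets, and it bounds the change of the output by $K_r\sqrt{o_i}|\delta_i|$. Summing over $i$ proves (b). ∎

The next lemma gives first-order conditions without assuming differentiability. Set $\kappa=\Lambda K/(2\lambda)$ and $\beta=\kappa K$.

**Lemma 5 (First-order conditions).** Let $\Theta$ minimize $(\mathcal P_L)$. Then $o_i=e_i$ for every neuron. There are measurable functions $p_i:B\times G\to\mathbb R$ and $p_0:B\times G\to\mathbb R^m$, with $|p_i|\le\kappa\sqrt{e_i}$ and $|p_0|\le\kappa$, such that
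$$
w_i=\int p_i\,h^{l(i)}\,d\rho,\qquad e_i=\int p_ix_i\,d\rho,\qquad Q=\int p_0\,(h^{L+1})^{\top}d\rho. \tag{7}
$$
In particular,
$$
|w_{ij}|\le\beta\sqrt{e_ie_j},\qquad |Q_j|\le\beta\sqrt{e_j}. \tag{8}
$$

*Proof.* Multiplying $w_i$ by $a>0$ and dividing the outgoing weights of $i$ by $a$ preserves $f_\Theta$. So $a^2e_i+a^{-2}o_i$ is minimal at $a=1$, which gives $o_i=e_i$.

Write $h=h^{l(i)}$, and replace $w_i$ by $w_i-\varepsilon v$ for a vector $v$ and a small $\varepsilon>0$. The new output is still bounded by $K$, by Lemma 4(a). With respect to $\Theta$, the new states have at most one nonzero residual, namely $\phi(z_i-\varepsilon v\cdot h)-\phi(z_i)$. Optimality and Lemma 4(b) give
$$
\lambda\big(2\varepsilon\,w_i\cdot v-\varepsilon^2|v|^2\big)\le\Lambda K\sqrt{e_i}\int|\phi(z_i-\varepsilon v\cdot h)-\phi(z_i)|\,d\rho.
$$
Dividing by $2\lambda\varepsilon$ and using dominated convergence, we get
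$$
w_i\cdot v\le\kappa\sqrt{e_i}\int_{z_i\ge0}|v\cdot h|\,d\rho\qquad\text{for all }v.
$$
The right side is the support function of the compact convex set
$$
\Big\{\int ph\,d\rho:\ |p|\le\kappa\sqrt{e_i}\,\mathbf 1_{z_i\ge0}\Big\}.
$$
Hence $w_i$ belongs to this set, which defines $p_i$. Since $p_i$ vanishes where $z_i<0$, we have $e_i=\int p_iz_i\,d\rho=\int p_ix_i\,d\rho$.

Perturbing $Q$ in the direction of a matrix $A$ gives $\langle Q,A\rangle\le\frac{\Lambda}{2\lambda}\int|Ah^{L+1}|\,d\rho$, and $p_0$ is obtained in the same way. Finally, (8) follows from (7) and $|x_j|\le K\sqrt{e_j}$. ∎

We now come to the two operations that drive the proof. The first shows that an extra layer strictly lowers the cost of any network with an active layer.

**Lemma 6 (Splitting a layer).** For any network $\Theta$ with $L$ layers and any $l$, there is a network $\Theta'$ with $L+1$ layers such that
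$$
f_{\Theta'}=f_\Theta,\qquad |\Theta'|^2\le|\Theta|^2-\frac{E_l^2}{4n+2E_l}.
$$

*Proof.* Replace layer $l$ by two consecutive layers, so that each of its neurons $i$ has copies $i'$ and $i''$. Put $\alpha_i=2/(2+e_i)$.

Give $i'$ the incoming weights $w_i/\sqrt2$. Its state is $x_i/\sqrt2$. Give $i''$ the weights $\alpha_iw_i/\sqrt2$ from $h^l$ and the weight $1-\alpha_i$ from $i'$. Its state is
$$
\tfrac1{\sqrt2}\,\phi\big(\alpha_iz_i+(1-\alpha_i)\phi(z_i)\big)=\tfrac1{\sqrt2}\,x_i,
$$
as one checks separately for $z_i\ge0$ and $z_i<0$.

Give both copies the outgoing weights of $i$ divided by $\sqrt2$. The later states, the output and the total outgoing cost are unchanged. The incoming cost $e_i$ becomes
$$
\frac{e_i}2+\frac{\alpha_i^2e_i}2+(1-\alpha_i)^2=e_i-\frac{e_i^2}{4+2e_i}.
$$
Summing over the layer and applying the Cauchy–Schwarz inequality completes the proof. ∎

Simply deleting a layer costs $O(E_l)$, which is too much for the $1/L$ bound. We improve this by reconstructing the contribution of the layer from the remaining features.

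For $1\le k\le L+1$, let $P^k$ be the orthogonal projection onto the span of $\{h^k(u):(u,g)\in\operatorname{supp}\rho\}$. For $l<k$, let $\sigma_{k,l}$ be the trace of the diagonal block of $P^k$ that corresponds to $x^l$. With the convention $E_{L+1}=1$, define
$$
b_l=\sum_{k=l+1}^{L+1}E_k\min\{1,\sigma_{k,l}\}.
$$
Since $\sum_l\sigma_{k,l}\le\operatorname{rank}P^k\le M$, every minimizer satisfies
$$
\sum_{l=1}^Lb_l\le(R+1)\min\{M,L\}. \tag{9}
$$

**Lemma 7 (Removing a layer).** Let $\Theta$ minimize $(\mathcal P_L)$. For every $l$,
$$
J_{L-1}-J_L\le C\lambda\,E_l(E_l+b_l). \tag{10}
$$
Consequently,
$$
J_{L-1}-J_L\le C\lambda\,\frac{\min\{M,L\}}{L^2}. \tag{11}
$$

*Proof.* Fix $l$. For $k>l$, let $A^k$ be the matrix of all weights entering layer $k$, with $A^{L+1}=Q$. Let $\iota$ denote the inclusion of the coordinates of $x^l$ into those of $h^k$. Lemma 5 gives
$$
A^k(I-P^k)=0,\qquad\sum_{k>l}|A^k\iota|^2=E_l,\qquad|A^k\iota|^2\le\beta^2E_kE_l. \tag{12}
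$$
Call $k$ *good* if $\sigma_{k,l}\le1/2$, and *bad* otherwise. Then $\sum_{k\text{ bad}}E_k\le2b_l$.

*Refitting the weights.* For good $k$, the matrix $S=\iota^\top(I-P^k)\iota$ satisfies $S\succeq(1-\sigma_{k,l})I$. Set
$$
\Delta^k=-A^k\iota\,S^{-1}\iota^\top(I-P^k).
$$
Then $(A^k+\Delta^k)\iota=0$, and $\Delta^kh^k=0$ on the support of $\rho$. By (12), $\langle A^k,\Delta^k\rangle=0$. Moreover,
$$
|\Delta^k|^2=\operatorname{tr}\big(A^k\iota\,S^{-1}(A^k\iota)^\top\big)\le(1+2\sigma_{k,l})\,|A^k\iota|^2.
$$
For bad $k$, set $\Delta^k=0$. Using (12) again,
$$
\sum_k|\Delta^k|^2\le\min\{2E_l,\ E_l+2\beta^2E_lb_l\}. \tag{13}
$$
Let $\Theta'$ be obtained by replacing each $A^k$ with $A^k+\Delta^k$ and then deleting layer $l$ with all its weights. Deleting the incoming weights saves $E_l$, which cancels the first-order term in (13). Thus
$$
|\Theta'|^2\le|\Theta|^2+2\beta^2E_lb_l,\qquad|\Theta'|^2\le2R. \tag{14}
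$$

*The change of the output.* Fix a point in the support of $\rho$, and let $\tilde h$ be the state vector of $\Theta$ with $x^l$ omitted. Its residuals with respect to $\Theta'$ vanish except in bad layers. There, (8) gives
$$
|\delta_i|\le\Big|\sum_{l(j)=l}w_{ij}x_j\Big|\le\beta K\sqrt{e_i}\,E_l.
$$
Similarly, the readout $Q'$ of $\Theta'$ satisfies $Q'\tilde h=f_\Theta$ if $L+1$ is good, and $|Q'\tilde h-f_\Theta|\le\beta KE_lE_{L+1}$ if it is bad.

Let $d_i$ be the sum of the squared entries in column $i$ of all the $\Delta^k$. Then $\sum_id_i\le2E_l$. The outgoing costs in $\Theta'$ satisfy $\sqrt{o_i'}\le\sqrt{e_i}+\sqrt{d_i}$, and hence $\sqrt{o_i'e_i}\le\frac32e_i+\frac12d_i$. Lemma 4(b), applied to $\Theta'$ with $r=2R$, yields
$$
|f_{\Theta'}-f_\Theta|\le\beta K^3E_l\Big(\frac32\sum_{k\text{ bad}}E_k+E_l\Big)\le\beta K^3E_l(3b_l+E_l).
$$
Both outputs have norm at most $K^2$. Together with (14) and $J_{L-1}\le\mathfrak L(\Theta')$, this proves (10).

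Finally, take square roots in (10), sum over $l$, and apply the Cauchy–Schwarz inequality. This gives
$$
L^2(J_{L-1}-J_L)\le C\lambda\,E\Big(E+\sum_lb_l\Big),
$$
and (11) follows from (9). ∎

We can now prove the scaling theorem.

*Proof of Theorem 1.* (i) Apply Lemma 6 to $\Theta$, and apply (11) at depth $L+1$. We obtain
$$
\frac{\lambda E_l^2}{4n+2R}\le J_L-J_{L+1}\le C\lambda\,\frac{\min\{M,L\}}{L^2}. \tag{15}
$$
This is the first bound in (3). The others follow from Lemma 5.

(ii) If $J_\infty=J_0$, then $J_L=J_{L+1}$, and (15) gives $E_l=0$. Suppose that $J_\infty<J_0$.

Deleting all hidden layers changes the output by at most $\sum_i|Q_i||x_i|\le KE$. Hence $J_0\le J_L+\Lambda KE$. For all large $L$, every minimizer therefore has
$$
E\ge\eta:=\frac{J_0-J_\infty}{2\Lambda K}.
$$
In particular, a minimizer at depth $L-1$ has a layer of energy at least $\eta/L$. Lemma 6 gives $J_{L-1}-J_L\ge\lambda\eta^2/((4n+2R)L^2)$. Comparing with (10), we find a constant $c_1>0$ such that
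$$
E_l(E_l+b_l)\ge c_1L^{-2}\qquad\text{for every }l. \tag{16}
$$
Thus every $E_l$ is positive.

Let $\mathcal K$ be the set of $K$-Lipschitz real functions on $B$ that vanish at $0$. It is compact in the supremum norm. Partition it into $N$ classes of diameter at most $1/(2\kappa)$, and assign each neuron with $e_i>0$ to the class of $\bar x_i=x_i/\sqrt{e_i}$. If $i$ and $j$ are in the same class and $l(j)<l(i)$, then (7) gives
$$
w_{ij}=\sqrt{e_j}\Big(\int p_i\bar x_i\,d\rho+\int p_i(\bar x_j-\bar x_i)\,d\rho\Big)\ge\frac12\sqrt{e_ie_j}.
$$
The sum of $e_ie_j$ over ordered pairs in a common class is at least $E^2/N$. Pairs in a common layer contribute at most $\sum_lE_l^2$. Therefore
$$
\sum_{k<l}|W^{l,k}|^2\ge\frac18\Big(\frac{\eta^2}N-R\max_{l\le L}E_l\Big).
$$
By (i), the right side is at least $\eta^2/(16N)$ for large $L$.

(iii) Let $c$ be as in (ii). The blocks with $|W^{l,k}|^2<c/L^2$ contribute at most $c/2$ to $\sum|W^{l,k}|^2$. Each remaining block contributes at most $CnM/L^2$, by (i). So the number of remaining blocks is at least a constant times $L^2$.

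By (16), $1/E_l\le L^2(E_l+b_l)/c_1$. Summing and using (9) proves (4).

Suppose finally that the Gram matrix of the $M$ inputs has least eigenvalue $\nu>0$. Let $H$ be the matrix whose columns are the values of $h^k$ at these inputs. Then $H^\top H\succeq\nu I$ and $P^k=H(H^\top H)^{-1}H^\top$, so $\sigma_{k,l}\le MK^2E_l/\nu$. Hence $b_l$ is at most a constant times $E_l$, and (16) gives the last assertion. ∎

To pass to the limit, we need to know that continuous DenseNets can be approximated by finite ones.

**Lemma 8 (Well-posedness and recovery).** For every continuous DenseNet $\boldsymbol\Theta$ and every $u\in B$, equation (2) has a unique solution in $L^2(\mu)$, and $f_{\boldsymbol\Theta}$ is Lipschitz. For every $n$, there are networks $\Theta_k$ of the form (1) such that $f_{\Theta_k}\to f_{\boldsymbol\Theta}$ uniformly on $B$ and $|\Theta_k|^2\to\mathcal R(\boldsymbol\Theta)$.

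*Proof.* Set $\mathbf W=0$ for $s\ge t$, and write $\|\cdot\|$ for $L^2$ norms. Let $\mathcal D_k$ be the set of pairs whose times lie in a common dyadic interval of length $2^{-k}$. These sets decrease to the null set $\{s=t\}$, so $\|\mathbf W\mathbf 1_{\mathcal D_k}\|\to0$. Once this norm is less than one, (2) is a contraction on each dyadic time strip, given the solution on the earlier strips. This proves existence and uniqueness.

Suppose that $\tilde{\mathbf x}\in L^2(\mu)$ satisfies (2) up to an additive residual $\mathbf r$. Put $D(t)=\int_{s<t}|\mathbf x-\tilde{\mathbf x}|^2\,d\mu$. Then
$$
|\mathbf x-\tilde{\mathbf x}|^2(\omega)\le2\,\mathbf r(\omega)^2+2\,\|\mathbf W(\omega,\cdot)\|^2D(t).
$$
Integrating and applying Gronwall's inequality gives
$$
\|\mathbf x-\tilde{\mathbf x}\|^2\le2\,\|\mathbf r\|^2\exp(2\|\mathbf W\|^2). \tag{17}
$$
In particular, the solution is a bounded Lipschitz function of $u\in B$ with values in $L^2(\mu)$.

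Choose nested finite partitions of $\Omega$ that generate its Borel sets, with each cell of the $k$-th partition contained in a dyadic strip of length $2^{-k}$. Replace $\mathbf U,\mathbf W,\mathbf Q$ by their cell averages, and set the kernel to zero on $\mathcal D_k$. By martingale convergence, the resulting parameters $\mathbf U_k,\mathbf W_k,\mathbf Q_k$ converge in $L^2$ to the original ones. The original solution solves the new equation up to a residual of norm at most $\|\mathbf U_k-\mathbf U\|+\|\mathbf W_k-\mathbf W\|\|\mathbf x\|$. By (17), the outputs converge uniformly on $B$.

Order the cells $I$ of positive measure by time, and give each its own layer with one active neuron. Use the weights
$$
\sqrt{\mu(I)}\,\mathbf U_k(I),\qquad\sqrt{\mu(I)\mu(I')}\,\mathbf W_k(I,I'),\qquad\sqrt{\mu(I)}\,\mathbf Q_k(I).
$$
By the homogeneity of $\phi$, this network has the same output and penalty as the averaged model. ∎

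*Proof of Theorem 2.* (i) Let $\Xi$ be the set of pairs $\xi=(\zeta,\pi)$, where $\zeta\in\mathcal K$ and $\pi$ is a signed measure on $B$ of total variation at most $\kappa$, such that $\int\phi(\zeta)\,d\pi=1$. With the uniform topology for $\zeta$ and the weak-* topology for $\pi$, this set is compact and metrizable. Define
$$
\mathbf U(\xi)=\int u\,d\pi(u),\qquad\mathbf W(\xi,\xi')=\int\phi(\zeta'(u))\,d\pi(u).
$$
These functions are continuous, and $\mathbf W(\xi,\xi)=1$.

For a neuron with $e_i>0$, let $\zeta_i=z_i/\sqrt{e_i}$, and let $\pi_i$ be the marginal on $B$ of $e_i^{-1/2}p_i\rho_L$. Lemmas 4 and 5 show that $\xi_i=(\zeta_i,\pi_i)\in\Xi$. Set $\mathbf Q_L(\xi)=\int p_0\,\phi(\zeta)\,d\rho_L$. The claimed identities are then (7). The remaining neurons have $o_i=e_i=0$.

(ii) The measures $\mu_L$ have mass at most $R$, and $|Q^0_L|^2\le R$. The functions $\mathbf Q_L$ are uniformly bounded and $\kappa$-Lipschitz in $\zeta$. This gives convergent subsequences, and we fix one.

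By (5), $E_l\le(1+R)(t_l-t_{l-1})$, where $t_0=0$. Hence, for every interval $I$,
$$
\mu_L(I\times\Xi)\le(1+R)|I|+\max_{l\le L}E_l.
$$
Theorem 1(i) bounds the last term by $C\sqrt{n/L}$, whatever the data. So the time marginal of $\mu$ has density at most $1+R$, and the limit is a continuous DenseNet. The set $\{s=t\}$ is null for $\mu\otimes\mu$, and therefore
$$
\iint_{s<t}F\,d\mu_L\,d\mu_L\longrightarrow\iint_{s<t}F\,d\mu\,d\mu\qquad\text{for every }F\in C(\Omega^2). \tag{18}
$$

Fix $u\in B$. By (i), the recursion (1) says that for $\mu_L$-almost every $(t,\xi)$,
$$
\zeta(u)=\mathbf U(\xi)\cdot u+\int_{s<t}\mathbf W(\xi,\xi')\,\phi(\zeta'(u))\,d\mu_L(s,\xi').
$$
Multiply by a continuous test function on $\Omega$, integrate against $\mu_L$, and use (18). It follows that the same identity, with $\mu$ in place of $\mu_L$, holds $\mu$-almost everywhere. Thus $\mathbf x(t,\xi;u)=\phi(\zeta(u))$ solves (2), and
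$$
f_{\Theta_L}(u)=Q_L^0u+\int\mathbf Q_L(\xi)\,\phi(\zeta(u))\,d\mu_L\longrightarrow f_{\boldsymbol\Theta}(u).
$$
The convergence is uniform by Lemma 4(a). Part (i) and (18) also give $|\Theta_L|^2\to\mathcal R(\boldsymbol\Theta)$. Since $\rho_L\to\rho$ weakly, the optimal values converge to $\mathfrak L(\boldsymbol\Theta)$ along the subsequence.

Any fixed finite network $\Theta'$, padded with zero layers, is a competitor for all large $L$. Hence $\mathfrak L(\boldsymbol\Theta)\le\mathfrak L(\Theta')$, and by Lemma 8, $\boldsymbol\Theta$ minimizes $(\mathcal P)$. The initial subsequence was arbitrary, so the whole sequence of optimal values converges.

(iii) By Theorem 1(i), the step functions $a_L$ equal to $LE_l$ on $((l-1)/L,l/L]$ are uniformly bounded. The proof of (ii) therefore applies with $t_l=l/L$, and along the subsequence $a_L$ converges weak-* in $L^\infty$ to the density $a$ of the time marginal. If $J_\infty<J_0$, then (4) and the Cauchy–Schwarz inequality give $\int_Ta_L\ge c|T|^2$ for every measurable $T\subset[0,1]$. The same holds for $a$, so $a>0$ almost everywhere. ∎

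*Proof of Theorem 3.* (i) A minimizer has penalty sum at most $R$, so $|\Theta|^2\le r:=R^{2/p}$. Let $s_l$ be the part of the penalty sum coming from weights that enter or leave layer $l$. Then $\sum_ls_l\le2R$.

Setting these weights to zero saves $\lambda s_l$. Put $O_l=\sum_{l(i)=l}o_i$. By Lemma 4, the output changes by at most
$$
K_r\sum_{l(i)=l}\sqrt{o_i}\,|x_i|\le K_r^2\sqrt{E_lO_l}\le K_r^2s_l^{2/p}.
$$
Optimality gives $\lambda s_l\le\Lambda'K_r^2s_l^{2/p}$, where $\Lambda'$ is a Lipschitz constant of $\ell$ on $\{|y|\le K_r\}$. Since $2/p>1$, every nonzero $s_l$ is bounded below by a positive constant. This bounds their number.

Now let $p=2$ and $x^l=V^l\phi(\cdots)$. This is a network (1) with weights $W^{l,k}V^k$ and $Q^kV^k$, whose squared norm is at most $R+R^2$. Include $|V^l|^2$ in $s_l$. In this effective network, $E_l\le(1+R)s_l$ and $O_l\le s_l^2$. The same argument applies, with exponent $3/2$ in place of $2/p$.

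(ii) Fix any network. Using $u_a=\phi(u_a)-\phi(-u_a)$ for each input coordinate and $2q$ extra layers, we may assume $Q^0=0$. Replace each layer by $N$ consecutive, mutually unconnected copies, with weights $U^l/\sqrt N$, $W^{l,k}/N$ and $Q^l/\sqrt N$. The output is unchanged. The input and readout penalties are multiplied by $N^{1-p/2}$, and the hidden penalty by $N^{2-p}$. Both factors tend to zero as $N\to\infty$, which proves the claim. ∎

## 5 Examples

We illustrate the results with two problems that can be solved exactly. In both, $n=1$, $\ell(y,g)=|y-g|$ and $\lambda\le1/8$. For $y\ge0$, define
$$
\psi_L(y)=\begin{cases}y^2,&y\le1,\\ (L+1)\,y^{2/(L+1)}-L,&y\ge1.\end{cases}
$$
This function is $2$-Lipschitz. For all $E_1,\dots,E_L\ge0$,
$$
\sum_lE_l+\frac{y^2}{\prod_l(1+E_l)}\ge\psi_L(y). \tag{19}
$$
For $y\ge1$, this is the arithmetic–geometric mean inequality. For $y\le1$, it follows from $E+y^2\exp(-E)\ge y^2$. The branch for $y\ge1$ also appears in the cost of linear ResNets [14].

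**Example 1 (An explicit kernel).** Take $q=m=1$ and the single data point $(1,g)$ with $g>1$. By (6) and (19), a network with output $y$ has
$$
\mathfrak L\ge|y-g|+\lambda\psi_L(|y|)\ge\lambda\psi_L(g).
$$
Equality holds exactly when $y=g$, every $E_l$ equals $\tau_L:=g^{2/(L+1)}-1$, and each incoming weight vector, including the readout, is a positive multiple of the features it reads. The minimizer is therefore unique, and
$$
W^{l,k}=\tau_L(1+\tau_L)^{-(l-k)/2}.
$$
Put $\gamma=2\log g$. Then $LE_l\to\gamma$, and $LW^{l,k}\to\gamma\exp(-\gamma(t-s)/2)$ as $l/L\to t$ and $k/L\to s$. Weight decay selects a step size of order $1/L$ and an exponentially fading memory.

**Example 2 (Failure of strong compactness).** Take $q=m=2$ and $L=2N$. Let $\rho$ be uniform on $(u_1,gu_1)$ and $(u_2,gu_2)$, where $u_1,u_2$ is the standard basis and $g>1$.

Let $\Gamma_l$ be the Gram matrix of $h^l(u_1)$ and $h^l(u_2)$. Its entries are nonnegative, so the off-diagonal entries of $\Gamma_l^{-1}$ are nonpositive. If $z\in\mathbb R^2$ collects the two pre-activations of layer $l$, then
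$$
E_l\ge z^\top\Gamma_l^{-1}z\ge\phi(z)^\top\Gamma_l^{-1}\phi(z)=\frac{\det\Gamma_{l+1}}{\det\Gamma_l}-1.
$$
Let $Y$ be the matrix with columns $f_\Theta(u_1)$ and $f_\Theta(u_2)$, and let $y$ be its least singular value. Then
$$
|Q|^2\ge\operatorname{tr}(Y\Gamma_{L+1}^{-1}Y^\top)\ge2y^2(\det\Gamma_{L+1})^{-1/2}\ge2y^2(1+E/L)^{-N}.
$$
By (19), $|\Theta|^2\ge2\psi_N(y)$. The data loss is at least $|y-g|/2$, so $\mathfrak L\ge2\lambda\psi_N(g)$.

This value is attained by two unconnected copies of the $N$-layer minimizer of Example 1, one for each coordinate, interleaved in any order. If the copies alternate, $LW^{l,k}$ vanishes for odd $l-k$ and is bounded below by a positive constant for even $l-k$. The corresponding step kernels have no subsequence that converges in $L^1$. Thus the uniform compactness of minimizers in [1] fails under plain weight decay, while Theorem 2 records the two chains as distinct channels.

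## 6 Conclusion

For ReLU DenseNets, ordinary weight decay produces both the $1/L$ scaling and a continuous-depth limit. Splitting a heavy layer always lowers the penalty, and some layer can always be removed at second-order cost. Global minimizers therefore spread over all layers and become quadrature rules for a Volterra equation. Other $\ell^p$ penalties either bound the depth or disappear in the limit.

The results concern global minimizers and use the identity $\phi\circ\phi=\phi$ together with homogeneity. They do not cover training dynamics, general activations, or the non-local transformations of [1]. For fixed data, the order $1/L$ in Theorem 1 is sharp. We do not know whether the factor $\sqrt{\min\{M,L\}}$ is needed in a bound that is uniform over all data.
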